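\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\mo}{\mathcal O}

\title{Short Proofs of Two Convergence Conditions\\ for Iterative Voting on Binary Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs for the two convergence conditions of \citet{KMRX23} for iterative voting on binary issues under uncertainty. When preferences are $\mo$-legal for a common order, a vector of vote counts decreases lexicographically. This proves their theorem in full and gives the tight bound of $(n+1)^p-1$ rounds for $n$ agents and $p$ issues. Under alternating uncertainty, we show that the most uncertain agent in a cycle would improve their own ballot at each of their steps. This argument applies to the $\ell_\infty$ metric with integer parameters, to every distance in the nonatomic model, and generally under a condition weaker than the one on which the original proof relies. Some condition is necessary: with finitely many agents, alternating uncertainty admits cycles under the multiplicative distance.
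\end{abstract}

\section{Introduction}

Suppose some housemates keep an open poll on two questions: whether to move to the suburbs and whether to adopt a dog. Each question is decided by majority, and anyone may revise one answer at a time. A housemate who wants a dog only if there is a garden must guess how the first question will go before answering the second, and may know the tallies only roughly. Each revision can prompt another. Will the poll ever settle?

\citet{KMRX23} model this situation as \emph{iterative voting} (IV) in which an agent switches only to a vote that \emph{locally dominates} their present one. Such dynamics can cycle. Their main results are two conditions for convergence on binary issues. Under \emph{$\mo$-legal preferences}, the issues have a common order, and each agent's preference on an issue depends only on earlier issues. Under \emph{alternating uncertainty}, agents know the tally of the issue they are revising more precisely than the other tallies.

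Two questions guide this paper:
(1) \emph{What quantity makes progress under each condition?}
(2) \emph{Which properties of the uncertainty model does this progress require?}

\subsection{Our Contribution}

The original proofs pass through a three-case lemma involving three kinds of winner sets, which in turn quotes a lemma of \citet{Meir15} on ties. They then compare the round in which an agent leaves a candidate with a round in which the agent returns, and extract an issue on which the two rounds have disjoint sets of possible winners. We dispense with both lemmas and with the comparison. Directly from the definition of dominance, a step must be an improvement for \emph{every} possible outcome of the other issues (Lemma~\ref{lem:step}). Each convergence proof then consists of choosing one such outcome.

For $\mo$-legal preferences we choose \emph{the real outcome}. This yields a potential that does not involve uncertainty at all (Theorem~\ref{thm:legal}). Beyond the original statement, it allows simultaneous moves and gives the exact worst-case number of rounds.

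For alternating uncertainty we choose \emph{the agent's own ballot}. The most uncertain agent in a cycle considers it possible that their vote wins every issue still in play, so they can only move up their own ranking (Theorem~\ref{thm:alt}). For the $\ell_\infty$ metric with integer parameters, the only calculation is the triangle inequality. In the nonatomic model the argument works for every distance, even if an agent's two parameters are equal (Appendix~\ref{apx:nonatomic}).

One qualification is needed. The original theorem on alternating uncertainty is stated for any candidate-wise distance, and with finitely many agents it is false in that generality (Proposition~\ref{prop:cycle}). We therefore prove it under an explicit condition, which holds whenever the inference about distances made in the original proof is valid.

\subsection{Related Work}

Convergence of iterative plurality was first studied by \citet{MPRJ10}. Distance-based local dominance is due to \citet{MLR14}, and its nonatomic version to \citet{Meir15}. \citet{LMOP19} and \citet{SD26} extend single-issue convergence to richer models of belief. For $\mo$-legal preferences in sequential voting, see \citet{LX09}.

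The closest work is \citet{KMRX23}, and we know of no other proofs of their theorems. We refer throughout to their arXiv version of January 2023, whose Theorems 1--3 correspond to ours. The model and the sets of possible winners are theirs, and the necessity half of our Lemma~\ref{lem:step} is what they derive from their longer lemma. In Theorem~\ref{thm:alt} we keep two of their ideas: selecting the most uncertain agent, and looking ahead to the next step on an issue. The new idea there is to measure progress by that agent's ballot.

Proving finite improvement by a potential is standard \citep{MS96}. So is treating acyclic preferential dependencies from the first variable to the last, as for CP-nets \citep{BBDHP04} and the associated games \citep{ARV05}. The potential in Theorem~\ref{thm:legal} applies these ideas, and makes precise an informal remark of \citet{KMRX23} that the issues settle in order.

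\section{Preliminaries}

\paragraph{Basic model.}
There are $n$ agents and $p$ issues, each with \emph{candidates} $0$ and $1$. Agent $j$ has a strict linear order $\succ_j$ on the \emph{alternatives} $\{0,1\}^p$ and casts a \emph{vote} $a_j=(a_j^1,\ldots,a_j^p)\in\{0,1\}^p$. A \emph{profile} is a tuple $a=(a_1,\ldots,a_n)$. When an issue $i$ is understood, $(c,w)$ denotes the alternative with $c$ on issue $i$ and $w$ on the others.

\paragraph{Simultaneous plurality voting.}
A \emph{score vector} $v\in\mathbb N^2$ lists the numbers of votes for $0$ and for $1$. Let $f(v,c)$ be the winner after one more vote is cast for $c$, with ties going to $0$. We call $v$ \emph{pivotal} if $f(v,c)=c$ for both $c$. Otherwise $f(v,0)=f(v,1)$, since a vote never harms the candidate who receives it. We write $s^k_{-j}(a)$ for the score vector on issue $k$ of the agents other than $j$. The real winner of issue $k$ is $f^k(a)=f(s^k_{-j}(a),a_j^k)$.

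\paragraph{Preferential dependence.}
Number the issues according to an order $\mo$. A ranking is \emph{$\mo$-legal} if, for each issue $i$, its comparison of $(0,w)$ with $(1,w)$ depends only on $w^1,\ldots,w^{i-1}$.

\paragraph{Distance-based uncertainty.}
Fix a \emph{distance} $\delta$ on score vectors, of which we require only that $\delta(v,v)=0$. For an \emph{uncertainty parameter} $r\ge0$, agent $j$'s \emph{possible score vectors} and \emph{possible winners} on issue $k$ are
\[
S_j^k(a;r)=\{v:\delta(v,s^k_{-j}(a))\le r\},
\qquad
W_j^k(a;r)=\{f(v,a_j^k):v\in S_j^k(a;r)\}.
\]
Both sets grow with $r$ and depend on $a$ only through the votes on issue $k$. Moreover, $f^k(a)\in W_j^k(a;r)$. Agent $j$ has a parameter $r_j^k$ for each issue, and we abbreviate the resulting sets to $S_j^k$ and $W_j^k$.

\citet{KMRX23} use \emph{candidate-wise} distances, which constrain each count separately. The $\ell_\infty$ metric lets a count $m$ range over $[m-r,\,m+r]$, and the multiplicative distance lets it range over $[m/(1+r),\,m(1+r)]$.

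\paragraph{Improvement dynamics.}
A \emph{scenario} for agent $j$ is a tuple $(v^1,\ldots,v^p)\in\prod_k S_j^k$. In this scenario a vote $b$ produces the outcome $(f(v^k,b^k))_{k\le p}$.

\begin{dfn}[Local dominance improvement]
A vote $b$ \emph{dominates} $a_j$ if it produces an outcome that $j$ ranks higher in some scenario and lower in none. If $b$ also differs from $a_j$ only on issue $i$, then switching to $b$ is an \emph{LDI step} on $i$.
\end{dfn}

The original definition also asks that $b$ be undominated among the votes available on issue $i$. This is automatic for binary issues, where the only other such vote is $a_j$.

In a \emph{round}, one or more agents each take one LDI step from the present profile. The dynamics \emph{converge} if every sequence of rounds, from every initial profile, is finite. This covers every scheduler that selects one agent at a time.

\section{Local Dominance Improvement Dynamics}

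\subsection{Strategic Responses}

We begin by unpacking the definition of a step.

\begin{lem}\label{lem:step}
Given binary issues, agent $j$ has an LDI step on issue $i$, from $a_j^i$ to $c=1-a_j^i$, if and only if
\begin{enumerate}
\item[(I)] $S_j^i$ contains a pivotal vector, and
\item[(II)] $(c,w)\succ_j(a_j^i,w)$ for every $w\in\prod_{k\ne i}W_j^k$.
\end{enumerate}
\end{lem}

\begin{proof}
The old and new votes produce different outcomes exactly when $v^i$ is pivotal, and these outcomes are then $(a_j^i,w)$ and $(c,w)$, where $w^k=f(v^k,a_j^k)$. So dominance requires (I). Given (I), every $w\in\prod_{k\ne i}W_j^k$ arises in this way because the scenarios form a product, so dominance is equivalent to (II).
\end{proof}

The monotonicity theorem of \citet{KMRX23} can now be read off.

\begin{thm}\label{thm:mono}
Given binary issues, fix a profile, an agent $j$, and an issue $i$. Raising $r_j^i$ cannot remove an LDI step of $j$ on $i$, and raising $r_j^k$ for $k\ne i$ cannot create one.
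\end{thm}

\begin{proof}
Raising $r_j^i$ only weakens (I), and raising $r_j^k$ only strengthens (II).
\end{proof}

\subsection{$\mo$-Legal Preferences}

Our first choice of $w$ in Lemma~\ref{lem:step} is the real outcome.

\begin{thm}\label{thm:legal}
If issues are binary and all rankings are $\mo$-legal for a common order $\mo$, then LDI dynamics converge within $(n+1)^p-1$ rounds. The distance is arbitrary, and the uncertainty parameters may vary with the agent, the issue, and the round.
\end{thm}

\begin{proof}
An agent's \emph{favorite} on issue $i$ is the candidate they prefer given the real winners of issues $1,\ldots,i-1$. Let $m_i$ count the agents who are not voting for their favorite on $i$. By (II) with $w^k=f^k(a)$, every step is to the mover's favorite. If $i$ is the first issue changed in a round, then no favorite on issues $1,\ldots,i$ changes, so $m_1,\ldots,m_{i-1}$ stay fixed and $m_i$ drops. Hence $(m_1,\ldots,m_p)\in\{0,\ldots,n\}^p$ decreases lexicographically in every round.
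\end{proof}

The bound is attained for all $n$ and $p$, as Example~\ref{ex:tight} in Appendix~\ref{apx:example} shows.

\subsection{Alternating Uncertainty}

We now allow arbitrary rankings, and take $w$ from the agent's own ballot.

\begin{dfn}[Alternating uncertainty]
Each agent $j$ has fixed parameters $r_j^c<r_j^o$. When considering a step, $j$ uses $r_j^c$ on the issue to be changed and $r_j^o$ on all others.
\end{dfn}

The proof uses one property of the uncertainty sets: if some agent might be pivotal on an issue, then any agent who is at least as uncertain thinks their own vote might win it. Formally, for all profiles $a$, issues $k$, and agents $h,j$ (possibly equal) with $r_h^o\le r_j^o$,
\begin{equation}\label{eq:C}
S_h^k(a;r_h^c)\text{ contains a pivotal vector}
\quad\Longrightarrow\quad
a_j^k\in W_j^k(a;r_j^o).
\tag{C}
\end{equation}

\begin{thm}\label{thm:alt}
For binary issues and alternating uncertainty, LDI dynamics converge whenever \eqref{eq:C} holds. In particular, they converge under the $\ell_\infty$ metric with integer parameters.
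\end{thm}

\begin{proof}
An infinite sequence of rounds contains a cycle. Call an issue \emph{live} if some vote on it changes in the cycle, and let $j$ have the largest $r_j^o$ among the agents who move in the cycle. Track the alternative $x$ that equals $j$'s vote on the live issues and the real winner on the rest. It changes only when $j$ moves.

At each profile $a$ of the cycle, $x^k\in W_j^k(a;r_j^o)$ for every $k$. If $k$ is not live, this holds because $x^k$ is the real winner. If $k$ is live, the next step on $k$ around the cycle is taken from the present votes on $k$, so it follows from (I) for that step and \eqref{eq:C}. By (II), each step of $j$ therefore moves $x$ strictly up the ranking $\succ_j$. Thus $x$ cannot return to its initial value, a contradiction.

Under $\ell_\infty$, the vectors $s^k_{-h}(a)$ and $s^k_{-j}(a)$ are at distance at most $1$, and integer parameters satisfy $r_h^c+1\le r_h^o\le r_j^o$. The triangle inequality gives $S_h^k(a;r_h^c)\subseteq S_j^k(a;r_j^o)$. This inclusion implies \eqref{eq:C}, since $j$'s vote wins at a pivotal vector.
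\end{proof}

Under $\ell_\infty$ only the integer parts of the parameters matter, so real parameters are covered whenever $\lfloor r_j^c\rfloor<\lfloor r_j^o\rfloor$ for all $j$.

\paragraph{Remark.}
The original proof uses the following inference: if $h$ might make either candidate win issue $k$ while $j$ sees only one possible winner there, then $r_h^c\ge r_j^o$. Since $r_h^c<r_h^o\le r_j^o$ in \eqref{eq:C}, this inference would give \eqref{eq:C} with the stronger conclusion $W_j^k(a;r_j^o)=\{0,1\}$. Theorem~\ref{thm:alt} therefore covers every distance and choice of parameters for which the inference is valid.

\subsection{Non-Convergence}

That inference can fail for a candidate-wise distance, because scores are discrete and different agents remove different votes from the tally. Convergence can fail with it, so \eqref{eq:C} cannot simply be deleted from Theorem~\ref{thm:alt}. The next proposition is proved by the example after it, a version of matching pennies.

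\begin{prop}\label{prop:cycle}
With two agents and two binary issues, LDI dynamics under alternating uncertainty may cycle. This happens for the multiplicative distance with any common parameters $0\le r^c<r^o$, and for the $\ell_\infty$ metric with $0\le r^c<r^o<1$.
\end{prop}

\begin{ex}\label{ex:cycle}
Agent $1$ ranks $(1,1)\succ_1(0,0)\succ_1(0,1)\succ_1(1,0)$, and agent $2$ has the reverse ranking. Consider the profiles with $a_1=(y,1)$ and $a_2=(1,z)$, whose outcome is $(y,z)$. Agent $j$ will move only on issue $j$.

On that issue the opponent votes $1$. The score vector $(0,1)$ is pivotal, so (I) holds. On the other issue the mover votes $1$ and the opponent votes for some candidate $d$. Under either distance, every possible score vector gives $d$ at least one vote and $1-d$ none. As ties go to $0$, the only possible winner is $d$. Thus (II) asks only that the real outcome improve, and
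\[
(y,z)=(1,0)\xrightarrow{\,1\,}(0,0)\xrightarrow{\,2\,}(0,1)\xrightarrow{\,1\,}(1,1)\xrightarrow{\,2\,}(1,0)
\]
is a cycle of LDI steps. It starts with both agents voting for their top alternatives.
\end{ex}

Cycles also occur without zero counts. Add two agents who vote $(0,0)$ and $(1,1)$ and are never scheduled. If $r^o<1/2$, each mover's uncertainty sets are singletons under either distance, and the same cycle remains.

\paragraph{Remark.}
The multiplicative distance does behave well when tallies are large. Suppose that every candidate keeps at least $m+1\ge2$ votes along a sequence of rounds, and that $1+r_j^o\ge(1+1/m)(1+r_j^c)$ for all $j$. Corresponding entries of $s^k_{-h}(a)$ and $s^k_{-j}(a)$ then differ by a factor of at most $1+1/m$, so $S_h^k(a;r_h^c)\subseteq S_j^k(a;r_j^o)$ whenever $r_h^o\le r_j^o$. The proof of Theorem~\ref{thm:alt} uses \eqref{eq:C} only at visited profiles, so the sequence is finite.

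\section{Discussion and Open Questions}

Local dominance on binary issues requires an improvement for all possible outcomes of the other issues, but a convergence proof needs to follow only one. For $\mo$-legal preferences it suffices that agents consider the truth possible. For alternating uncertainty it suffices that the most uncertain mover considers it possible to win every live issue.

We leave two questions open. First, Theorem~\ref{thm:legal} and Example~\ref{ex:tight} determine the longest improvement sequence for $\mo$-legal preferences. What is its length under alternating uncertainty with \eqref{eq:C}? Second, we have shown only that \eqref{eq:C} is sufficient. Exactly which distances and parameters guarantee convergence for all rankings of finitely many agents?

\begin{thebibliography}{10}

\bibitem[Apt et~al.(2005)]{ARV05}
K.~R. Apt, F.~Rossi, and K.~B. Venable.
CP-nets and Nash equilibria.
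arXiv:cs/0509071, 2005.

\bibitem[Boutilier et~al.(2004)]{BBDHP04}
C.~Boutilier, R.~I. Brafman, C.~Domshlak, H.~H. Hoos, and D.~Poole.
CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements.
\emph{Journal of Artificial Intelligence Research}, 21:135--191, 2004.

\bibitem[Kavner et~al.(2023)]{KMRX23}
J.~Kavner, R.~Meir, F.~Rossi, and L.~Xia.
Convergence of multi-issue iterative voting under uncertainty.
arXiv:2301.08873, January 2023.
Conference version: Convergence in multi-issue iterative voting under uncertainty, \emph{Proceedings of IJCAI}, pages 2783--2791, 2023.

\bibitem[Lang and Xia(2009)]{LX09}
J.~Lang and L.~Xia.
Sequential composition of voting rules in multi-issue domains.
\emph{Mathematical Social Sciences}, 57(3):304--324, 2009.

\bibitem[Lev et~al.(2019)]{LMOP19}
O.~Lev, R.~Meir, S.~Obraztsova, and M.~Polukarov.
Heuristic voting as ordinal dominance strategies.
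In \emph{Proceedings of AAAI}, 2019. arXiv:1811.05529.

\bibitem[Meir(2015)]{Meir15}
R.~Meir.
Plurality voting under uncertainty.
In \emph{Proceedings of AAAI}, 2015. arXiv:1411.4949.

\bibitem[Meir et~al.(2010)]{MPRJ10}
R.~Meir, M.~Polukarov, J.~S. Rosenschein, and N.~R. Jennings.
Convergence to equilibria in plurality voting.
In \emph{Proceedings of AAAI}, 2010.

\bibitem[Meir et~al.(2014)]{MLR14}
R.~Meir, O.~Lev, and J.~S. Rosenschein.
A local-dominance theory of voting equilibria.
In \emph{Proceedings of ACM EC}, 2014.

\bibitem[Monderer and Shapley(1996)]{MS96}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem[Surugue and Destercke(2026)]{SD26}
H.~Surugue and S.~Destercke.
An enriched model of strategic voting under uncertainty.
arXiv:2605.15786, 2026.

\end{thebibliography}

\appendix

\section{Supplementary Example}\label{apx:example}

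The following example shows that the bound in Theorem~\ref{thm:legal} is tight, even with no uncertainty and one mover per round. None of the convergence proofs uses it. For $n=1$ it is the reflected Gray code, up to relabeling.

\begin{ex}\label{ex:tight}
Let every agent know the exact scores. Given winners $z^1,\ldots,z^{i-1}$, let agent $j$'s favorite on issue $i$ be $(j+z^1+\cdots+z^{i-1})\bmod 2$. Of two alternatives, $j$ prefers the one that has $j$'s favorite on the first issue where they differ. These rankings are $\mo$-legal. Call an issue \emph{right} if all agents vote for their favorites on it, and \emph{wrong} if none does.

On a wrong issue, the odd and even agents form opposite camps whose sizes differ by at most one. Let all $n$ agents switch one at a time, alternating between the camps and starting with the camp of the present winner. Each switch changes the winner to the mover's favorite, so it is an LDI step. Each switch also reverses all favorites on all later issues.

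We claim that if the last $q$ issues are wrong, then some sequence of $(n+1)^q-1$ steps on them makes them right. This is trivial for $q=0$. For $q\ge1$, first make the last $q-1$ issues right by induction. Then perform the $n$ switches on issue $p-q+1$. Each switch makes the last $q-1$ issues wrong, and after each we make them right again. The number of steps is
\[
n+(n+1)\bigl((n+1)^{q-1}-1\bigr)=(n+1)^q-1.
\]
Finally, choosing the votes on issues $1,\ldots,p$ in turn gives an initial profile in which all $p$ issues are wrong.
\end{ex}

\section{Nonatomic Model}\label{apx:nonatomic}

In the nonatomic model of \citet{Meir15} and \citet{KMRX23}, the population consists of $n=1/\epsilon$ groups of mass $\epsilon$. The members of a group are identical and move together, so we call each group an agent. Score vectors lie in $\mathbb R_{\ge0}^2$, and $s^k(a)$ lists the masses voting for $0$ and $1$ on issue $k$.

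Two definitions change. First, an individual vote only breaks ties: $f(v,c)$ is $c$ if $v$ is tied, and is the leader of $v$ otherwise. Second, all agents center their uncertainty on the full tally, so that $S_j^k(a;r)=\{v:\delta(v,s^k(a))\le r\}$.

\begin{thm}\label{thm:nonatomic}
In the nonatomic model with binary issues and any distance, Lemma~\ref{lem:step} and Theorems~\ref{thm:mono} and~\ref{thm:legal} hold, and LDI dynamics converge under alternating uncertainty. For the last claim it suffices that $r_j^c\le r_j^o$ for all $j$.
\end{thm}

\begin{proof}
The pivotal vectors are the ties, and $f(v,0)=f(v,1)$ for all other $v$. Hence the proofs of Lemma~\ref{lem:step} and Theorem~\ref{thm:mono} are unchanged.

In the two convergence proofs, when reasoning about agent $j$, read ``the real winner of issue $k$'' as $f(s^k(a),a_j^k)$. This candidate belongs to $W_j^k(a;r)$ for every $r$ and depends only on the votes on $k$. These are the only properties of the real winner that the proofs use.

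The proof of Theorem~\ref{thm:alt} uses $r_j^c<r_j^o$ only to verify \eqref{eq:C}. Here $S_h^k(a;r_h^c)$ and $S_j^k(a;r_j^o)$ have the same center, and $r_h^c\le r_h^o\le r_j^o$. The first set is therefore contained in the second, which gives \eqref{eq:C}.
\end{proof}

\end{document}
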